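\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}

\title{Neural Collapse in Multi-Binary Classification by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural receiver decides many bits from one hidden feature vector. For the layer-peeled model of this task, Xu, Zhou, and Li showed that global minimizers exhibit neural collapse (NC) when the weight decay is below an explicit threshold. Their argument passes through a chain of inequalities and then recovers the geometry from the equality cases. We replace it with one identity: the loss is the sum of two squares and the average of a scalar function that has a unique minimizer. The NC properties, the full set of global minimizers, and the optimal value can all be read from this identity, over the entire original range of the weight decay. We also correct a sign in the original statement and show that its unstated assumption on the feature dimension is necessary.
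\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ignal} detection by a neural network can be viewed as $I$ binary classification tasks that share a $d$-dimensional feature. In \cite{xu2025}, Xu, Zhou, and Li train such detectors for orthogonal frequency division multiplexing systems by federated learning, with the output weights of all clients frozen at a common orthogonal configuration. The design rests on their main result \cite[Theorem II.1]{xu2025}: if the features are free variables and the weight decay is small enough, then every global minimizer of the loss exhibits neural collapse (NC). That is, samples with the same label have the same feature, the classifiers of different bits are orthogonal and equally long, and each feature is a scaled, signed sum of classifiers.

The proof in \cite{xu2025} bounds the loss from below in several stages, and each stage leaves an equality condition to be analyzed afterwards. In this paper, we rewrite the loss exactly, so that the NC equations appear in the loss itself. We make three contributions.
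\begin{itemize}[leftmargin=13pt]
\item[1)] We prove the theorem by completing one square and minimizing one function of a real variable. The proof invokes no result from \cite{xu2025} or elsewhere.

\item[2)] The same lines give a necessary and sufficient condition for global optimality, with explicit constants.

\item[3)] We show that the hypotheses are sharp. The condition $d\geq I$, which is not stated in \cite{xu2025}, cannot be dropped, and from the threshold on the only minimizer is zero.
\end{itemize}

\subsection{Related Works}
NC was discovered in \cite{papyan2020}, and models with free features were proposed in \cite{mixon2022,fang2021} to explain it. For multi-class cross entropy with weight decay, the global minimizers were determined in \cite{zhu2021}. That proof combines a balance relation between weights and features at critical points with an affine lower bound on the cross entropy, whose slope is tuned afterwards. For multi-label learning with the pick-all-label loss, NC was established in \cite{li2024}, and imbalanced labels were treated in \cite{ma2026}, again with tunable affine bounds. Another approach is to relax the model to a convex problem in the logits and to recover the factors from a singular value decomposition \cite{thrampoulidis2022,hong2023}.

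The work closest to ours is \cite{xu2025}, to which the model, the notion of an NC solution, the theorem, and the use of the orthogonality of the label rows are due. More recently, mutually orthogonal classifiers and additive features were obtained for multi-task classification in \cite{wang2026}; with two classes per task, this is the geometry considered here. We rely on the abstract of \cite{wang2026} for this description, and our step-by-step comparison is with \cite{xu2025} only.

Our ingredients also have precedents. Minimizing the function $g$ in \eqref{def-g} amounts to using an affine bound as in \cite{zhu2021}. Completing a square is the elementary mechanism behind the relation between Frobenius regularization and the nuclear norm \cite{recht2010}. Optimal logits were described by an encoded label matrix in \cite{thrampoulidis2022}. What we add is the exact decomposition \eqref{identity}, in which the square dictates the slope of the affine bound and no further estimate is needed.

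\subsection{Organization}
Section \ref{sec-model} sets up the model and states the results. Section \ref{sec-compare} compares our argument with the original one, and Section \ref{sec-conclusion} concludes. The complete proof of the main theorem is Appendix \ref{app-main}. Appendix \ref{app-sharp} concerns only the sharpness of its hypotheses.

\section{Multi-Binary Classification}\label{sec-model}
This section recalls the problem of \cite{xu2025} in matrix notation and describes its global minimizers.

\subsection{Problem Description}
Each label $s\in\{0,1\}^I$ is carried by $K$ samples, so there are $N=K2^I$ samples. Sample $n$ has label $s(n)$ and feature $\bh_n\in\mathbb{R}^d$, and bit $i$ has two classifiers $\bw_{i,0},\bw_{i,1}\in\mathbb{R}^d$. Put
\begin{equation*}
\begin{aligned}
\bW_b&=[\bw_{1,b},\ldots,\bw_{I,b}],\quad b\in\{0,1\},\\
\bW&=[\bW_0,\bW_1],\qquad \bH=[\bh_1,\ldots,\bh_N].
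\end{aligned}
\end{equation*}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm, and $\bI$ for the $I\times I$ identity matrix. Given $\lambda>0$, the layer-peeled model is the minimization over all $(\bW,\bH)$ of
\begin{equation}\label{loss}
L=\lambda\|\bW\|^2+\lambda\|\bH\|^2+\frac{1}{NI}\sum_{i,n}\ln\big(1+e^{\phi_{in}}\big),
\end{equation}
where $1\leq i\leq I$, $1\leq n\leq N$, and
\begin{equation}\label{def-phi}
\phi_{in}=\big\langle \bw_{i,1-s_i(n)}-\bw_{i,s_i(n)},\,\bh_n\big\rangle .
\end{equation}
The labels are recorded in the sign matrix $\bY\in\{-1,1\}^{I\times N}$ with entries $Y_{in}=2s_i(n)-1$.

\subsection{NC Solutions}
\begin{definition}[\cite{xu2025}; see Remark \ref{rem-statement}]\label{def-nc}
An NC solution is a pair $(\bW,\bH)$ with the following three properties.
\begin{itemize}[leftmargin=12pt]
\item (NC1) Samples with the same label have the same feature.
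\item (NC2) $\bW_0=-\bW_1$, and the columns of $\bW_1$ are pairwise orthogonal and of equal length.
\item (NC3) $\bH=c_0(\bW_1-\bW_0)\bY$ for some $c_0>0$.
\end{itemize}
\end{definition}

We use the constants
\begin{equation}\label{constants}
r=\sqrt{2N},\qquad p=\lambda I r,\qquad m=\ln\frac{1-p}{p},
\end{equation}
the last of which is defined for $p<1$. The range of $\lambda$ in the next theorem is that of \cite{xu2025}. It corresponds to $0<p<1/2$, and hence to $m>0$.

\begin{theorem}\label{thm-main}
Let $d\geq I$ and $0<\lambda<1/(2I\sqrt{2K2^I})$. Then $L$ attains its minimum, and $(\bW,\bH)$ is a global minimizer if and only if, with $\bD=\bW_1-\bW_0$,
\begin{equation}\label{solution}
\bW_0=-\bW_1,\quad \bH=\bD\bY/r,\quad \bD^T\bD=mr\,\bI .
\end{equation}
In particular, every global minimizer is an NC solution.
\end{theorem}
\begin{proof}
See Appendix \ref{app-main}.
\end{proof}

The next result explains what happens outside these hypotheses.

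\begin{theorem}\label{thm-sharp}
Let $\lambda_0=1/(2I\sqrt{2K2^I})$.
\begin{itemize}[leftmargin=15pt]
\item[1)] If $1\leq d<I$ and $0<\lambda<\lambda_0$, then global minimizers exist and none of them satisfies NC2.
\item[2)] If $\lambda\geq\lambda_0$, then for every $d$ the only global minimizer is $(\bW,\bH)=(\mathbf{0},\mathbf{0})$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app-sharp}.
\end{proof}

\begin{remark}\label{rem-statement}
Theorem \ref{thm-main} departs from the wording of \cite[Theorem II.1]{xu2025} in two places, and both changes are forced. First, $d\geq I$ is not stated there. By Theorem \ref{thm-sharp}, the assertion is false whenever $d<I$.

Second, NC3 is printed there as ${\rm vec}(\bH)=c_0[\mathbf{A}^T,-\mathbf{A}^T]{\rm vec}(\bW)$ for a recursively defined matrix $\mathbf{A}$. This matrix is $\bY\otimes\bI_d$, where $\bI_d$ is the $d\times d$ identity, when the labels are listed with $s_1$ as the least significant digit, as the proof in \cite{xu2025} requires. The printed equation thus says $\bH=c_0(\bW_0-\bW_1)\bY$. Its sign is a misprint: it is incompatible with \eqref{solution} for $c_0>0$, and the relation actually derived in the appendix of \cite{xu2025} is the one in Definition \ref{def-nc}.
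\end{remark}

\begin{remark}
The proof uses the labels only through $\bY\bY^T=N\bI$. Hence, for $d\geq I$ and $0<p<1/2$, the characterization \eqref{solution} holds for any $N$ labels such that every two bit positions agree on exactly half of the samples. For $I=32$, for instance, the $32$ columns of a Hadamard matrix may take the place of all $2^{32}$ labels.
\end{remark}

\section{Comparison with the Original Proof}\label{sec-compare}
The proof in \cite{xu2025} first shows by induction that $\mathbf{A}$ has orthogonal rows. It then applies five estimates in succession: Jensen's inequality, the Cauchy--Schwarz inequality, a spectral norm bound, the bound $\|\bW_1-\bW_0\|\leq\sqrt2\|\bW\|$, and the inequality of arithmetic and geometric means. The result is minimized over $\|\bW\|^2+\|\bH\|^2$. A further lemma turns the five equality conditions into NC, by solving for the features and comparing labels that differ in one bit. It is not checked that the five conditions can hold together, which is where $d\geq I$ is needed.

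In Appendix \ref{app-main}, the five estimates are replaced by the identity \eqref{identity}. Its two squares are the residuals of the equations $\bW_0=-\bW_1$ and NC3, so no separate lemma is needed to interpret them. Orthogonality, equal lengths, and the attainment of the bound all come from cancelling $\bY$ in one matrix equation.

The identity also explains the constants. Its scalar function can be written as
\begin{equation*}
g(x)=(1-p)\ln(1+e^{x})+p\ln(1+e^{-x}),
\end{equation*}
which is the cross entropy against a bit flipped with probability $p$. Up to two squares, weight decay therefore has the effect of sending the labels through a binary symmetric channel with crossover probability $p$. The optimal margin $m$ is the log-likelihood ratio of this channel. The optimal loss is the binary entropy $g(-m)=-p\ln p-(1-p)\ln(1-p)$. The threshold on $\lambda$ is the point $p=1/2$, at which the channel carries no information.

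\section{Conclusion}\label{sec-conclusion}
We derived the NC theorem for multi-binary classification from one exact decomposition of the loss. The argument covers the full range of weight decay in \cite{xu2025} and every dimension in which the theorem is true, and it identifies all global minimizers. For $d<I$ and weight decay below the threshold, the minimizers are not NC solutions, and we have not determined their geometry.

\appendices
\section{Proof of Theorem \ref{thm-main}}\label{app-main}

\subsection{A Useful Lemma}
With $r$ and $p$ as in \eqref{constants}, let $\bD=\bW_1-\bW_0$ and
\begin{equation}\label{def-g}
g(x)=\ln(1+e^x)-px .
\end{equation}
For $i\neq j$, flipping bit $i$ permutes the labels and changes the sign of $(2s_i-1)(2s_j-1)$. So distinct rows of the sign matrix $\bY$ are orthogonal, and
\begin{equation}\label{orth}
\bY\bY^T=N\bI .
\end{equation}

\begin{lemma}\label{lem-identity}
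For all $(\bW,\bH)$,
\begin{equation}\label{identity}
\begin{aligned}
L={}&\frac{\lambda}{2}\|\bW_0+\bW_1\|^2+\lambda\|\bH-\bD\bY/r\|^2\\
&+\frac{1}{NI}\sum_{i,n}g(\phi_{in}).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{def-phi},
\begin{equation}\label{phi-matrix}
\phi_{in}=-Y_{in}(\bD^T\bH)_{in},
\end{equation}
so $\langle\bH,\bD\bY\rangle=-\sum_{i,n}\phi_{in}$. By \eqref{orth}, $\|\bD\bY/r\|^2=\frac12\|\bD\|^2$. Expanding the squares gives
\begin{align*}
\tfrac12\|\bW_0+\bW_1\|^2&=\|\bW\|^2-\tfrac12\|\bD\|^2,\\
\|\bH-\bD\bY/r\|^2&=\|\bH\|^2+\tfrac12\|\bD\|^2+\frac{2}{r}\sum_{i,n}\phi_{in}.
\end{align*}
Add these equations and multiply by $\lambda$. Since $2\lambda/r=p/(NI)$, substitution into \eqref{loss} yields \eqref{identity}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
The derivative $g'(x)=1/(1+e^{-x})-p$ is strictly increasing and vanishes at $x=-m$, so $-m$ is the unique minimizer of $g$. By \eqref{identity} and \eqref{phi-matrix}, we have $L\geq g(-m)$, with equality if and only if
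\begin{equation}\label{equality}
\bW_0=-\bW_1,\quad \bH=\bD\bY/r,\quad \bD^T\bH=m\bY .
\end{equation}
Given the second equation, the third reads $\bD^T\bD\bY=mr\bY$. By \eqref{orth}, $\bY$ has a right inverse, so this is equivalent to $\bD^T\bD=mr\bI$. Thus $L=g(-m)$ if and only if \eqref{solution} holds.

Since $d\geq I$ and $m>0$, system \eqref{solution} has a solution: choose $\bD$ with $I$ orthogonal columns of length $\sqrt{mr}$, and put $\bW_1=-\bW_0=\bD/2$ and $\bH=\bD\bY/r$. The global minimizers are therefore exactly the solutions of \eqref{solution}.

Finally, the first and third equations of \eqref{solution} give NC2. The second is NC3 with $c_0=1/r$, and it implies NC1 because the $n$th column of $\bY$ depends only on the label $s(n)$. \qed

\section{Proof of Theorem \ref{thm-sharp}}\label{app-sharp}
1) Minimizers exist because $L$ is continuous and $L\geq\lambda(\|\bW\|^2+\|\bH\|^2)$. When $d<I$, any $I$ orthogonal vectors of equal length in $\mathbb{R}^d$ are zero. So NC2 forces $\bW=\mathbf{0}$, and hence $L\geq\ln2=g(0)$.

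Now let the first column of $\bD$ have length $\sqrt{mr}$, let its other columns vanish, and put $\bW_1=-\bW_0=\bD/2$ and $\bH=\bD\bY/r$. Then $\phi_{1n}=-m$, and $\phi_{in}=0$ for $i>1$. Lemma \ref{lem-identity}, which holds for every $d$ and $\lambda$, gives
\begin{equation*}
L=\frac{g(-m)+(I-1)g(0)}{I}<g(0).
\end{equation*}
Thus no point satisfying NC2 is a global minimizer.

2) For $\lambda=\lambda_0$ we have $p=1/2$ and $m=0$. The argument around \eqref{equality} applies for every $d$. It shows that $L\geq\ln2$, with equality exactly when \eqref{solution} holds with $m=0$, that is, at the origin. For $\lambda>\lambda_0$, the loss gains the term $(\lambda-\lambda_0)(\|\bW\|^2+\|\bH\|^2)$, which is nonnegative and vanishes at the origin. So the origin remains the only minimizer. \qed

\end{document}
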